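# A Short Proof of the Characterization of Binary Pairwise MRFs with Perfect NMRFs

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAP inference in a Markov random field (MRF) reduces to a maximum weight stable set problem on a derived graph, the NMRF, and takes polynomial time when that graph is perfect. Weller and Jebara (2013) showed that a binary pairwise MRF maps to a perfect NMRF exactly when each of its blocks has one of three forms. Their proof uses the Strong Perfect Graph Theorem and a decomposition theorem built on star-cutsets and substitution. We prove the full result from the definition of a perfect graph. With a suitable reparameterization, three configurations of the MRF give a 3-coloring of the whole NMRF, and two configurations give a 2-coloring of any triangle-free induced subgraph. The only outside facts needed are textbook properties of blocks.

## 1 INTRODUCTION

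A binary pairwise Markov random field (MRF) consists of a graph $G=(V,E)$, whose vertices are variables with values in $\{0,1\}$, and real (log) potential functions $\psi_v$ and $\psi_{uv}$ on its vertices and edges. *Maximum a posteriori* (MAP) inference asks for a configuration $x\in\{0,1\}^V$ that maximizes

$$f(x)=\sum_{v\in V}\psi_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v). \tag{1}$$

This problem is NP-hard. It can be recast as finding a maximum weight stable set (MWSS) in a graph called a *nand Markov random field* (NMRF), and MWSS is solvable in polynomial time on perfect graphs (Grötschel et al., 1984). The main theorem of (Weller & Jebara, 2013), their Theorem 19, identifies the models that map to a perfect NMRF. This paper gives an elementary proof of it.

### 1.1 RELATED WORK

The reduction from MAP inference to MWSS is due to (Jebara, 2009; Sanghavi et al., 2009). It is closely related to the conflict graphs of pseudo-Boolean optimization, surveyed in (Boros & Hammer, 2002).

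The proof in (Weller & Jebara, 2013), hereafter WJ, has four stages. A decomposition theorem, which uses star-cutsets (Chvátal, 1985) and substitution (Lovász, 1972), reduces the problem to one block. Long antiholes are then excluded, so that the Strong Perfect Graph Theorem (SPGT) of (Chudnovsky et al., 2006) leaves only odd holes to consider. Odd holes are traced back to frustrated cycles of the MRF. Finally, a case analysis finds the possible blocks.

Later, (Weller, 2015) admitted a wider family of reparameterizations and characterized the larger class of models that results. That is a different statement, and we do not treat it here. We know of no earlier proof of the WJ theorem that avoids SPGT.

There is a classical unsigned analogue. A simple graph has a perfect line graph iff all of its odd cycles are triangles (Trotter, 1977), iff each block is bipartite, $K_4$, or a set of triangles on a common edge (Maffray, 1992). Our Lemma 5 is in the same spirit, but uses neither result.

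### 1.2 CONTRIBUTION AND SUMMARY

The new step is Lemma 6, which optimally colors every induced subgraph of the NMRF and handles all blocks at once. It replaces the first three stages above: SPGT, the decomposition theorem, the exclusion of antiholes and the tracing of holes back to the MRF are all unnecessary.

Section 2 fixes terms and conventions. Section 3 proves two short lemmas relating cycles of the MRF to the NMRF. Section 4 determines the blocks, gives the coloring, and concludes with the characterization, Theorem 7.

Lemmas 1 to 5 correspond to WJ's Lemma 11, Lemma 14, Theorem 15, Lemma 16 and Lemma 18, and are proved here in full. In Lemma 5, the idea of closing a path around a triangle in two ways is theirs. We finish that argument with no cases on the signs of the edges.

## 2 BACKGROUND

### 2.1 TERMS FROM GRAPH THEORY

Graphs are finite and simple. We write $\chi$ for the chromatic number and $\omega$ for the clique number, so $\chi\ge\omega$ always. A graph is *perfect* if $\chi(H)=\omega(H)$ for each of its induced subgraphs $H$. Bipartite graphs have $\chi=\omega$. An odd cycle of length at least 5 has $\chi=3$ and $\omega=2$, so it is not an induced subgraph of any perfect graph.

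A *block* is a maximal connected subgraph that has no cut vertex of its own. We use two standard facts (Diestel, 2010, section 3.1): each edge, and each cycle, lies in exactly one block; and any two edges of one block lie on a common cycle.

### 2.2 FURTHER TERMS

In a *signed graph*, each edge is labeled *associative* or *repulsive*. An assignment of values *satisfies* an associative edge if its ends get equal values, and a repulsive edge if they get different values. Thus each edge has two satisfying assignments, which are complements of each other.

A cycle is *frustrated* if its number of repulsive edges is odd. This parity adds modulo 2 under symmetric difference of edge sets.

WJ name three types of signed graph.

- $B_R$: the vertices split into two sets so that the edges between the sets are exactly the repulsive ones. Equivalently, some configuration satisfies every edge.
- $T_{m,n}$, with $m+n\ge1$: a repulsive edge $st$, with $m$ further vertices joined to both $s$ and $t$ by repulsive edges, and $n$ joined to both by associative edges.
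- $U_n$, with $n\ge1$: an associative edge $st$, with $n$ further vertices, each joined to one of $s,t$ by an associative edge and to the other by a repulsive edge.

The last two types have a common description. A *book* is a union of one or more frustrated triangles, its *pages*, that share an edge $st$, its *base*. If there is only one page, fix any of its edges as the base. The books with repulsive base are exactly the $T_{m,n}$, and those with associative base are exactly the $U_n$.

Any cycle of a book other than a page is the symmetric difference of two pages. Hence the frustrated cycles of a book are just its pages.

### 2.3 MAP REDUCTION TO MWSS

The NMRF has an *snode* for each assignment to a single variable, and an *enode* for each assignment to the two ends of an edge. Two nodes are adjacent when they give different values to some variable. In particular, the nodes that agree with a fixed configuration form a stable set.

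The weight of a node is its entry in the corresponding potential, minus the least entry of that potential. The *pruned* NMRF is obtained by deleting the enodes of weight zero. As in WJ (their section 2.7), singleton potentials are unrestricted and all snodes are kept.

### 2.4 REPARAMETERIZATIONS AND PRUNING

The *associativity* of an edge $e$ is

$$\Delta_e=\psi_e(0,0)+\psi_e(1,1)-\psi_e(0,1)-\psi_e(1,0).$$

It vanishes exactly when $\psi_e$ is a sum of two singleton functions, in which case the edge is absorbed into its ends and dropped. Call $e$ associative if $\Delta_e>0$ and repulsive if $\Delta_e<0$. Potentials are *valid* for a signed graph $G$ if they produce its signs.

A *reparameterization* changes the potentials while preserving (1) up to a constant. It preserves each $\Delta_{uv}$, which equals the same alternating sum of $f$ over $x_u,x_v$ with the other variables fixed. An MRF *maps to a perfect NMRF* if some reparameterization has a perfect pruned NMRF.

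A *selection* $\sigma$ chooses, for each edge $e$, one of the two enodes that satisfy $e$. We call $\sigma(e)$ the enode of $e$. Let $N_\sigma$ be the subgraph of the NMRF induced by these enodes and all snodes.

**Lemma 1.** *An MRF with any valid potentials on $G$ maps to a perfect NMRF iff $N_\sigma$ is perfect for some selection $\sigma$.*

*Proof.* Under any reparameterization, the four enode weights of $e$ are nonnegative and have alternating sum $\Delta_e$. So some enode satisfying $e$ has positive weight. Hence every pruned NMRF contains some $N_\sigma$ as an induced subgraph.

Conversely, given $\sigma$, the potential equal to $|\Delta_e|$ at $\sigma(e)$ and 0 elsewhere has associativity $\Delta_e$. It therefore differs from $\psi_e$ by singleton functions. Moving these into the singleton potentials, for every $e$, gives a reparameterization whose pruned NMRF is $N_\sigma$. □

## 3 RESULTS FOR ALL BINARY PAIRWISE MRFS

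Fix a signed graph $G=(V,E)$ and any selection $\sigma$. We first recall a classical fact, with its proof.

**Lemma 2** (Harary, 1953)**.** *Some configuration satisfies every edge of $F\subseteq E$ iff $F$ contains no frustrated cycle.*

*Proof.* Around a cycle, a satisfying configuration changes value exactly at the repulsive edges, so their number is even. Conversely, satisfy a maximal forest in $F$ by propagating values along it. Every other edge of $F$ closes an unfrustrated cycle with the forest, so it is satisfied too. □

**Lemma 3.** *If $F\subseteq E$ contains no frustrated cycle, then the snodes and the enodes of $F$ induce a bipartite subgraph of $N_\sigma$.*

*Proof.* Let the configuration $z$ satisfy $F$. Each of these nodes agrees either with $z$ or with its complement $1-z$. This splits them into two stable sets. □

**Lemma 4.** *Let $C$ be a frustrated cycle with $k$ edges, and let $j$ be the number of vertices of $C$ at which the enodes of the two incident edges of $C$ agree. Then $k+j$ is odd, and $N_\sigma$ has an induced cycle of length $k+j$.*

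*Proof.* Walk around $C$, reading the two values of each enode in turn. The value changes along each repulsive edge, and at each of the $k-j$ vertices where consecutive enodes disagree. The total number of changes is even and $C$ is frustrated, so $k-j$ is odd. Hence so is $k+j$.

List the enodes of $C$ in cyclic order. Wherever two consecutive enodes give the same value to their common variable, insert between them the snode with the opposite value. Consecutive nodes of this list are adjacent. The only other pairs that share a variable are the agreeing pairs just separated, and these are not adjacent. □

## 4 WHICH BINARY PAIRWISE MRFS YIELD PERFECT NMRFS

Call a selection *good* if every frustrated cycle of $G$ is a triangle whose enodes disagree at all three vertices. In the notation of Lemma 4, this says $k=3$ and $j=0$. The three enodes then form a triangle of $N_\sigma$.

**Lemma 5.** *If $N_\sigma$ is perfect, then $\sigma$ is good. If $G$ has a good selection, then each block of $G$ is of the form $B_R$ or is a book.*

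*Proof.* If $N_\sigma$ is perfect, the induced odd cycle of Lemma 4 has length $k+j=3$. Since $k\ge3$, the first claim follows.

Now let $\sigma$ be good, and let $B$ be a block not of the form $B_R$. By Lemma 2, $B$ contains a frustrated cycle $T$, which must be a triangle. An *ear* is a path with at least two edges that meets $T$ exactly in its two ends. Every edge $e$ of $B$ outside $T$ lies on an ear: take a cycle through $e$ and an edge of $T$, cut it at its vertices in $T$, and keep the piece containing $e$.

Consider an ear with ends $a,b$, and let $c$ be the third vertex of $T$. The ear can be closed into a cycle by the edge $ab$ or by the path $acb$. These two cycles have symmetric difference $T$, so exactly one is frustrated. The longer has at least four edges, so the frustrated one is the shorter, and it must be a triangle. Thus every ear has the form $aub$, where $abu$ is a frustrated triangle.

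Suppose two ears have different pairs of ends. Label $T$ so that the ears are $aub$ and $bvc$.

- If $u\ne v$, the 5-cycle $aubvc$ is the symmetric difference of the three frustrated triangles $abu$, $bcv$ and $abc$. So it is frustrated, although $\sigma$ is good.
- If $u=v$, any two of the edges $ba$, $bu$, $bc$ lie on a common frustrated triangle. So their enodes give three different values to the binary variable $b$.

Both are impossible. Hence all ears have the same two ends, and $B$ is a book. □

**Lemma 6.** *If each block of $G$ is of the form $B_R$ or is a book, then $N_\sigma$ is perfect for some selection $\sigma$.*

*Proof.* Every cycle lies in one block, so the frustrated cycles of $G$ are exactly the pages of the blocks that are books. Let $D$ be the set of bases of these blocks. It has at most one edge in each block, so it contains no cycle, and by Lemma 2 some configuration $y$ satisfies $D$. Define $\sigma$ as follows.

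- On each base $st$, select the enode that agrees with $y$.
- On each page $stv$ with base $st$, select the enode satisfying $sv$ in which $s=1-y_s$, and the enode satisfying $tv$ in which $t=1-y_t$.
- On all other edges, select either satisfying enode.

The enodes of a page disagree at $s$ and at $t$, so $j\le1$ in Lemma 4. Since $3+j$ is odd, $j=0$. Thus $\sigma$ is good.

Let $H$ be any induced subgraph of $N_\sigma$.

*Case 1: $H$ contains a triangle.* The enodes of $D$ all agree with $y$, so they form a stable set. Since $E\setminus D$ contains no frustrated cycle, the rest of $N_\sigma$ is bipartite by Lemma 3. Hence $\chi(H)\le3\le\omega(H)$.

*Case 2: $H$ contains no triangle.* Let $F$ be the set of edges whose enodes lie in $H$. Since $\sigma$ is good, a frustrated cycle in $F$ would give a triangle in $H$. So $F$ contains none, and $H$ is bipartite by Lemma 3.

In both cases $\chi(H)=\omega(H)$. □

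The characterization now follows.

**Theorem 7** (Weller & Jebara, 2013, Theorem 19)**.** *Let $G$ be a signed graph. The binary pairwise MRF on $G$ maps to a perfect NMRF for every choice of valid potentials iff every block of $G$ is of the form $B_R$, $T_{m,n}$ or $U_n$.*

*Proof.* By Lemma 1, the first condition holds iff some $N_\sigma$ is perfect. By Lemmas 5 and 6, this holds iff every block is of the form $B_R$ or is a book. The books are exactly the $T_{m,n}$ and $U_n$. □

### 4.1 REMARKS

Theorem 7 needs only one perfect selection, but the same coloring identifies all of them. This recovers the criterion that WJ derive from SPGT in their Lemmas 16 and 17.

**Theorem 8.** *$N_\sigma$ is perfect iff $\sigma$ is good.*

*Proof.* Lemma 5 gives one direction. For the other, let $\sigma$ be good, so that each block is of the form $B_R$ or is a book. The two cases in the proof of Lemma 6 apply to any good selection, provided some edge set $D$ meets every page and its enodes form a stable set. We construct such a $D$.

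Fix a root in each component of $G$. For a block $B$, let $r_B$ be its vertex nearest the root. The sets $V(B)\setminus\{r_B\}$ are pairwise disjoint. Let $B$ be a block that is a book with base $st$.

- If $r_B\notin\{s,t\}$, put $st$ in $D$.
- Otherwise, say $r_B=s$, and put in $D$ the edge $tv$ of every page $stv$. The enodes of these edges all disagree with $\sigma(st)$ at $t$, so they agree with each other.

In both cases the chosen edges meet every page of $B$ and avoid $r_B$. Edges chosen in different blocks therefore share no vertex, and the enodes of $D$ form a stable set. □

## 5 CONCLUSIONS

The Weller–Jebara characterization needs no theory of perfect graphs beyond the definition. Necessity follows from a parity count and the ears of a single triangle. Sufficiency follows by coloring each node with a configuration it agrees with: $y$, $z$ or $1-z$ for the whole NMRF, and one complementary pair for each triangle-free induced subgraph.

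The argument relies on variables being binary and potentials pairwise. A natural next question is whether colorings by configurations can also establish perfection for models with more labels or higher order potentials.
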